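# Which Evolving Data Can Be Monitored Forever Under Local Differential Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telemetry systems query the same users indefinitely. Existing local differential privacy (LDP) protocols for this task assume constant data, weaken the privacy definition, or lose accuracy as the number of collections grows. Arcolezi et al. asked which conditions on the data, other than being constant, allow standard $\epsilon$-LDP. We answer this question for all conditions on users' trajectories and all protocols, including fully interactive ones. With $n$ users, frequencies can be estimated forever with error $O(1/\sqrt n)$ if and only if the condition admits a bounded memoization scheme. For time-invariant conditions, this holds if and only if the data is periodic up to a bounded number of exceptions, and any nontrivial accuracy already forces periodicity outside a set of density zero. We also give one protocol that is optimal up to a constant factor for every condition when $\epsilon\le1$: among all protocols as $n\to\infty$, and among non-interactive ones for every $n$. Finally, we show that the direction of time matters. An exponential countdown can be monitored forever with error $O(\log n/\sqrt n)$, while an exponential back-off admits no nontrivial accuracy.

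## 1 Introduction

Frequency monitoring consists in estimating, at every time step, the histogram of a value held by each member of a population. Under local differential privacy (LDP) [1, 2], users randomize their own reports and need not trust the server. When values evolve, the secret is a user's whole trajectory, and the difficulty is to protect it with a budget that does not grow with the number $\tau$ of collections.

Deployed systems such as RAPPOR [3] and $d$BitFlipPM [4] use **memoization**: a value is randomized once and the result is reused. This gives $\epsilon$-LDP and error $O(1/\sqrt n)$ forever if the data is constant. Arcolezi, Pinzón, Palamidessi and Gambs [5] observed that standard LDP fails as $\tau\to\infty$ if every report must be informative after every history. They therefore analyzed their LOLOHA protocol under a relaxed definition that disregards temporal patterns. They left open the problem of finding reasonable conditions on non-constant data under which the standard definition can be met.

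**Data change-based** protocols [6, 7] keep the standard definition and assume that each value changes only a few times. Their error grows with $\tau$, and this is unavoidable [8, 9]. Many other assumptions are conceivable, such as slow drift, few distinct values, daily routines or a hidden Markov model. To our knowledge, there was no criterion telling which assumptions suffice, or whether some mechanism could succeed where memoization fails.

**Main contributions.** We treat the assumption itself as the unknown. A *condition* is any set $\mathcal C$ of trajectories. Privacy must hold for the entire transcript, and accuracy is required when users follow $\mathcal C$. Our results are the following.

- **Memoization is universal** (Theorem 4.2). Suppose that some protocol, however interactive, has error $O(1/\sqrt n)$ uniformly in $\tau$. Then so does a protocol that applies randomized response once to each bit of a sparse list and reuses the answers.
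- **Only periodic data qualifies** (Theorem 4.6). If $\mathcal C$ does not depend on when monitoring starts, this error is attainable exactly when there are $P$ and $s$ such that every trajectory is $P$-periodic with at most $s$ exceptions. For the class of all such trajectories, $\epsilon\le1$ and large $n$, the optimal error is $\Theta(\sqrt{P+s}/(\epsilon\sqrt n))$.
- **One protocol is optimal for every condition** (Theorems 3.5–3.7). Its analysis also gives a necessary and sufficient criterion for any nontrivial accuracy.
- **Finite-state conditions fall into three classes** (Theorem 4.7), in which the optimal error scales as $1$, $\log\tau$ or $\sqrt\tau$. Beyond finite-state conditions, reversing time can turn an easy condition into an impossible one (Theorem 4.8).

**Outline.** Section 2 gives the model and the results that we import. Section 3 presents the protocol and proves its optimality. Section 4 classifies conditions, and Section 5 compares concrete examples. Section 6 reviews related work, and Section 7 concludes.

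## 2 Preliminaries

This section fixes the problem, the privacy model and our analytic tools.

**Notation.** We write $[1..n]=\{1,\dots,n\}$, and $\|B\|_\infty$ for the supremum of the absolute entries of a matrix. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. The *transform* of a complex measure $\nu$ on $\mathbb T$ is the sequence $t\mapsto\int e^{it\theta}d\nu(\theta)$, and $\|\nu\|$ is its total variation norm.

### 2.1 Problem Statement

Let $V$ be a finite set of $k\ge2$ values. A *trajectory* is a sequence $x=(x_1,x_2,\dots)$ in $V$. A *condition* is a publicly known set $\mathcal C$ of at least two trajectories, and $\mathcal C_\tau$ is the set of their prefixes of length $\tau$. The $n$ users draw their trajectories independently from an unknown distribution $\mu$ on $\mathcal C$. The server wants to estimate $f_t(v)=\mu(x_t=v)$.

At time $t$, each user learns her value $x_t$, and the parties then append finitely many messages to a public transcript. The transcript contains the server's coins and determines who speaks next. A user's message may depend on the transcript, on her values so far, and on private coins that she keeps over time. The estimate $\hat f_t(v)$ is a function of the transcript up to time $t$. We take messages to be discrete.

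A protocol is *non-interactive* if each user sends one message per step and uses nothing from the transcript except an initial public seed. The *error* of a protocol is
$$\sup_{\mu,t,v}\Big(\mathbb E\big[(\hat f_t(v)-f_t(v))^2\big]\Big)^{1/2}.$$

### 2.2 Local Differential Privacy

**Definition 2.1 (Standard $\epsilon$-LDP).** A protocol is $\epsilon$-LDP if replacing the entire trajectory of one user changes the probability of every finite transcript by a factor of at most $e^\epsilon$.

Our protocols satisfy this for all trajectories, including those outside $\mathcal C$. Our lower bounds use it only within $\mathcal C$.

Let $R_n(\mathcal C,\tau)$ be the infimum of the errors of $\epsilon$-LDP protocols for $\tau$ collections, and let $R_n(\mathcal C)=\sup_\tau R_n(\mathcal C,\tau)$. Define $R_n^{\rm NI}$ likewise for non-interactive protocols. Lower bounds on $R_n(\mathcal C)$ thus apply even to protocols tuned to $\tau$, whereas each of our upper bounds on it comes from a single protocol that runs forever.

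Always answering $1/2$ gives error $1/2$. We call $\mathcal C$ **monitorable** if $R_n(\mathcal C)<1/2$ for some $n$ and $\epsilon$.

Since the users' coins are independent, the probability of a transcript $z$ factors over the users (see, e.g., [10]):
$$\Pr[z\mid x^1,\dots,x^n]=p_0(z)\prod_{u=1}^np_u(z,x^u).\tag{1}$$

### 2.3 Factorization Norms

Number the pairs $r=(t,v)$ as $1,2,3,\dots$ in order of time. The *matrix of the condition* is
$$A(r,x)=\mathbf 1[x_t=v],\qquad x\in\mathcal C,$$
and $A_\tau$ is the corresponding finite matrix for $\mathcal C_\tau$. A real matrix $B$ with these indices is **causal** if $B((t,v),x)$ depends on $x$ only through $x_1,\dots,x_t$. In particular, $A$ is causal.

Let $\gamma(B)$ be the least $\Gamma\le\infty$ such that
$$B(r,x)=c_r+\langle\mathbf w_r,\mathbf a_x\rangle,\qquad\|\mathbf w_r\|\le\Gamma,\quad\|\mathbf a_x\|\le1,\tag{2}$$
for some reals $c_r$ and vectors in a Hilbert space. Requiring $c_r=0$ gives the usual norm $\gamma_2(B)$, and
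$$\gamma(B)\le\gamma_2(B)\le2\gamma(B)+\|B\|_\infty .$$

Taking limits of Gram matrices shows that both quantities are attained, that they equal their suprema over finite submatrices, and that upper bounds on them pass to pointwise limits. We also use two standard properties. The $\gamma_2$ norm of a block-diagonal matrix is the supremum over its blocks. If $F$ is the real-valued transform of $\nu$, then the matrix $F(h-t)$ has $\gamma_2\le\|\nu\|$.

### 2.4 Existing Results

**Fact 2.2 (Beke, Goh, Hatami, Jaffe and Naylor [11]).** *If a $0/1$ matrix $M$ with countably many rows and columns has $\gamma_2(M)<\infty$, then*
$$M(r,x)=\sum_{l=1}^D\pm\mathbf 1[\varphi_l(r)=\psi_l(x)]$$
*for some finite $D$, fixed signs, and maps $\varphi_l,\psi_l$.*

In its original form, this says that every idempotent Schur multiplier is a finite signed sum of contractive ones. The multiplier norm equals $\gamma_2$, and the contractive idempotents are exactly the equality matrices above [12]. We use Fact 2.2 only in Theorem 4.2.

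**Fact 2.3 (Helson [13]; Konyagin, and McGehee, Pigno and Smith [14]).** *If the indicator of $E\subseteq\mathbb Z$ is the transform of a measure $\nu$, then $E$ differs from a periodic set in finitely many elements. If $E$ is finite, then $|E|\le e^{C\|\nu\|}$ for an absolute constant $C$.*

**Fact 2.4 (Paley [15]).** *If $F(\theta)=\sum_{m\ge0}F_me^{im\theta}$ is a trigonometric polynomial, then $\sum_j|F_{4^j}|^2\le C\|F\|_{L^1}^2$ for an absolute constant $C$.*

We also use the following form of the Hahn–Banach theorem, which we call *splitting*. A linear functional bounded by a sum of two seminorms is a sum of two functionals, each bounded by one of the seminorms.

## 3 Longitudinal Riesz Response

In this section, we present Longitudinal Riesz Response (LoRR) and prove that it is optimal for every condition.

### 3.1 Overview of LoRR

The parameter of LoRR is a causal matrix $B$ close to $A$. Without privacy, each user could send the vector $\mathbf a_x$ of Eq. (2). Two obstacles arise: this vector may depend on her future values, and its infinitely many coordinates must share one privacy budget. A change of basis, familiar from streaming matrix mechanisms [16], removes the first obstacle.

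**Lemma 3.1 (Causal coordinates).** *Let $B$ be causal with $\gamma(B)<\infty$. Then, for $x\in\mathcal C$,*
$$B(r,x)=c_r+\sum_{j\le r}W_{rj}\,a_j(x),\qquad\sum_jW_{rj}^2\le\gamma(B)^2,\qquad\sum_ja_j(x)^2\le1,$$
*where $a_j(x)$ depends only on the values of $x$ up to the time of row $j$.*

*Proof.* Apply Gram–Schmidt to $\mathbf w_1,\mathbf w_2,\dots$ to obtain $\mathbf e_1,\mathbf e_2,\dots$, with $\mathbf e_j=0$ when $\mathbf w_j$ is in the span of its predecessors. Put $W_{rj}=\langle\mathbf w_r,\mathbf e_j\rangle$ and $a_j(x)=\langle\mathbf e_j,\mathbf a_x\rangle$. The two bounds are Bessel's inequality. Moreover, $a_j(x)$ is a fixed linear combination of the numbers $B(r,x)-c_r$ with $r\le j$. ∎

For a trajectory outside $\mathcal C$, we set $a_j=0$ from the first time $t$ at which its prefix is not in $\mathcal C_t$. Then $\sum_ja_j^2\le1$ for every trajectory.

### 3.2 Client-Side of LoRR

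We remove the second obstacle with a complex Riesz product, a device of Salem and Zygmund [17]. Let $\beta=\tanh(\epsilon/2)/\sqrt e$.

> **Algorithm 1: Client-side of LoRR.**
>
> 1. Set $\zeta\leftarrow1\in\mathbb C$.
> 2. At each time $t$, for each of the $k$ rows $j$ of that time:
>    - Compute $a_j$ as in Lemma 3.1.
>    - Send $Y_j\in\{-1,1\}$, drawn with $\Pr[Y_j=y]=\dfrac{1+\beta\,\mathrm{Im}\big(\zeta(1+ia_jy)\big)}{2(1+\beta\,\mathrm{Im}\,\zeta)}$.
>    - Set $\zeta\leftarrow\zeta(1+ia_jY_j)$.

**Theorem 3.2 (Privacy for infinitely many collections).** *Algorithm 1 is $\epsilon$-LDP. For every trajectory, $\mathbb E[Y_j]=\beta a_j$, and $\mathbb E[Y_jY_l]=0$ for $j\ne l$.*

*Proof.* At every step, $|\zeta|^2\le\prod_j(1+a_j^2)\le e$, so $|\beta\,\mathrm{Im}\,\zeta|\le\tanh(\epsilon/2)<1$. Hence the two probabilities are positive, and they sum to one. Their product telescopes:
$$\Pr[y_1,\dots,y_m]=2^{-m}\Big(1+\beta\,\mathrm{Im}\prod_{j\le m}(1+ia_jy_j)\Big).\tag{3}$$
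For any two trajectories, the ratio of these probabilities is at most $\frac{1+\tanh(\epsilon/2)}{1-\tanh(\epsilon/2)}=e^\epsilon$. The moments $\mathbb E[Y_j]$ and $\mathbb E[Y_jY_l]$ are the coefficients of $y_j$ and $y_jy_l$ in the multilinear polynomial in parentheses. These are $\beta\,\mathrm{Im}(ia_j)=\beta a_j$ and $\beta\,\mathrm{Im}(-a_ja_l)=0$. ∎

### 3.3 Server-Side of LoRR

For $r=(t,v)$, the server outputs
$$\hat f_t(v)=c_r+\frac1{n\beta}\sum_{u=1}^n\sum_{j\le r}W_{rj}Y_j^u .$$

**Proposition 3.3 (Utility of LoRR).** *The error of LoRR is at most $\|A-B\|_\infty+\gamma(B)/(\beta\sqrt n)$.*

*Proof.* By Theorem 3.2, given the trajectory $x$, the variable $\beta^{-1}\sum_jW_{rj}Y_j$ has mean $B(r,x)-c_r$ and second moment at most $\gamma(B)^2/\beta^2$. The users are independent, so the variance of the estimate is at most $\gamma(B)^2/(n\beta^2)$. Its bias is at most $\|A-B\|_\infty$. ∎

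### 3.4 Selecting and Optimizing the Matrix $B$

We now show that every accurate protocol yields a good matrix $B$. The method is to dualize a two-point testing bound, in the spirit of Donoho and Liu [18].

**Lemma 3.4 (Two-point bound).** *Consider a protocol with error at most $R$. Let $Q,Q'$ be the laws of its transcript up to time $t$ under two populations. Suppose that $Q'=Q\prod_u(1+\xi_u)$, where the $\xi_u$ are orthogonal in $L^2(Q)$ and $\sum_u\mathbb E_Q[\xi_u^2]\le1/16$. Then the frequencies of the two populations differ by at most $5R$ at all times up to $t$.*

*Proof.* By Markov's inequality, each of the events $|\sum_u\xi_u|>1/2$ and $\sum_u\xi_u^2>1/4$ has $Q$-probability at most $1/4$. Outside them, every $|\xi_u|\le1/2$, so $\ln(1+\xi_u)\ge\xi_u-\xi_u^2$ and $Q'\ge e^{-3/4}Q$. Thus $\sum_z\min(Q(z),Q'(z))\ge e^{-3/4}/2>1/5$. If two frequencies differ by $\Delta$, the squared distances of any estimate from them sum to at least $\Delta^2/2$. Hence $2R^2\ge\Delta^2/10$. ∎

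**Theorem 3.5 (Optimality of $B=A$ among all protocols).** *For every condition, every $\epsilon$ and every $\tau$,*
$$\frac{\gamma(A_\tau)}{20(e^\epsilon-1)}\le\liminf_{n\to\infty}\sqrt n\,R_n(\mathcal C,\tau)\le\sup_n\sqrt n\,R_n(\mathcal C,\tau)\le\frac{\sqrt e\,\gamma(A_\tau)}{\tanh(\epsilon/2)} .$$
*The same inequalities hold for $\gamma(A)$ and $R_n(\mathcal C)$.*

*Proof.* The upper bound is Proposition 3.3. For the lower bound, take a protocol with error $R$. Let $\mu$ be uniform on $\mathcal C_\tau$, and let $Q$ be the resulting law of the transcript. Every possible transcript has $Q(z)>0$. Using Eq. (1), put
$$\ell_u(z,x)=\frac{p_u(z,x)}{\sum_{x'}\mu(x')p_u(z,x')}-1,\qquad\mathbf a_x=\frac1{\sqrt n}\big(\ell_u(\cdot,x)\big)_{u\le n}\in L^2(Q)^n .$$
Privacy gives $|\ell_u|\le e^\epsilon-1$, and hence $\|\mathbf a_x\|\le e^\epsilon-1$.

Let $\nu:\mathcal C_\tau\to\mathbb R$ have sum zero and $\|\nu\|_\infty\le1/|\mathcal C_\tau|$, and put $\xi_u=\sum_x\nu(x)\ell_u(\cdot,x)$. If the users in a set $I$ are drawn from $\mu+\nu$ and the others from $\mu$, the transcript has law $Q\prod_{u\in I}(1+\xi_u)$. This law has mass one, so taking $|I|=1$ and $|I|=2$ shows that the $\xi_u$ are orthogonal. Also, $\sum_u\mathbb E_Q[\xi_u^2]=n\|\sum_x\nu(x)\mathbf a_x\|^2$. After rescaling, Lemma 3.4 gives, for every $\nu$ of sum zero and every row $r$,
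$$\Big|\sum_x\nu(x)A(r,x)\Big|\le5R\max\Big(4\sqrt n\,\Big\|\sum_x\nu(x)\mathbf a_x\Big\|,\ |\mathcal C_\tau|\,\|\nu\|_\infty\Big).$$

Suppose that the lower limit in the statement is $L<\infty$. Choose a sequence of protocols with $n\to\infty$ along which $\sqrt nR\to L$ and the Gram matrices of $(\mathbf a_x)$ converge. Then $R\to0$, so vectors with the limiting Gram matrix satisfy
$$\Big|\sum_x\nu(x)A(r,x)\Big|\le20L\,\Big\|\sum_x\nu(x)\mathbf a_x\Big\| .$$
Therefore some $\mathbf w_r$ of norm at most $20L$ makes $A(r,x)-\langle\mathbf w_r,\mathbf a_x\rangle$ independent of $x$. This proves $\gamma(A_\tau)\le20L(e^\epsilon-1)$. The last assertion follows from $\gamma(A)=\sup_\tau\gamma(A_\tau)$. ∎

For a fixed $n$, it can be better to accept some bias.

**Theorem 3.6 (Optimality among non-interactive protocols).** *For $\epsilon\le1$ and every $n$, we have $K/60\le R_n^{\rm NI}(\mathcal C)\le4K$, where*
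$$K=\inf_{B\ \mathrm{causal}}\Big(\|A-B\|_\infty+\frac{\gamma(B)}{\epsilon\sqrt n}\Big).$$

*Proof.* The upper bound follows from Proposition 3.3 and $1/\beta\le4/\epsilon$.

For the lower bound, fix $\tau$, a protocol with error $R$, and $x^\circ\in\mathcal C_\tau$. Let $Q^t_{u,x}$ be the joint law of the seed and of user $u$'s messages up to time $t$ when she holds $x$. In $H=\bigoplus_uL^2(Q^\tau_{u,x^\circ})$, define
$$\mathbf a_x^t=n^{-1/2}\big(Q^t_{u,x}/Q^t_{u,x^\circ}-1\big)_{u\le n}.$$
This vector has norm at most $e^\epsilon-1$ and depends only on $x_1,\dots,x_t$. Let $H_t\subseteq H$ consist of the functions of the seed and the messages up to time $t$. Likelihood ratios form a martingale, so $\mathbf a_x^t$ is the orthogonal projection of $\mathbf a^\tau_x$ onto $H_t$.

Any $\nu:\mathcal C_t\to\mathbb R$ with sum zero and $\|\nu\|_1\le2$ is a difference $\mu'-\mu$ of distributions. The ratio of the two transcript laws is $\prod_u(1+\xi_u)$, with
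$$\xi_u=\frac{\sum_x\nu(x)Q^t_{u,x}}{\sum_x\mu(x)Q^t_{u,x}} .$$
Under $\mu$ and given the seed, these variables are independent and centered, so they are orthogonal. The denominator is at least $e^{-\epsilon}Q^t_{u,x^\circ}$, so $\sum_u\mathbb E[\xi_u^2]\le e^\epsilon n\|\sum_x\nu(x)\mathbf a^t_x\|^2$. By Lemma 3.4 and rescaling, every row $r=(t,v)$ and every $\nu$ of sum zero satisfy
$$\Big|\sum_x\nu(x)A(r,x)\Big|\le20Re^{\epsilon/2}\sqrt n\,\Big\|\sum_x\nu(x)\mathbf a_x^t\Big\|+\tfrac52R\,\|\nu\|_1 .$$

Splitting gives $c_r$ and $\mathbf w_r\in H_t$, with $\|\mathbf w_r\|\le20Re^{\epsilon/2}\sqrt n$, such that $B(r,x)=c_r+\langle\mathbf w_r,\mathbf a^t_x\rangle$ is within $5R/2$ of $A(r,x)$. This matrix is causal. Since $\langle\mathbf w_r,\mathbf a_x^t\rangle=\langle\mathbf w_r,\mathbf a_x^\tau\rangle$, it also satisfies
$$\gamma(B)\le20Re^{\epsilon/2}(e^\epsilon-1)\sqrt n\le57R\epsilon\sqrt n .$$
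A pointwise subsequential limit as $\tau\to\infty$ completes the proof. ∎

**Theorem 3.7 (Criterion for monitorability).** *The following are equivalent.*

1. *$\mathcal C$ is monitorable.*
2. *For every $\eta>0$, some causal $B$ has $\|A-B\|_\infty\le\eta$ and $\gamma_2(B)<\infty$.*
3. *For some $c>0$ and every $\epsilon$, LoRR achieves error $O(n^{-c})$ forever.*

*Proof.* Assume (1), so that $R_{n_0}(\mathcal C)<R<1/2$ at some privacy level $\epsilon_0$. For each $\tau$, take a protocol with error at most $R$ and clip its estimates to $[0,1]$. Run $m$ independent copies in which all users hold $x$, and let $Q_x$ be the joint law of the transcripts. Let $g_r$ indicate that the average of the $m$ estimates for row $r$ exceeds $1/2$.

The matrix
$$B(r,x)=\mathbb E_{Q_x}[g_r]=\langle g_r,Q_x/Q_{x^\circ}\rangle_{L^2(Q_{x^\circ})}$$
is causal, where $x^\circ\in\mathcal C_\tau$ is arbitrary. Hoeffding's inequality and privacy give
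$$\|A-B\|_\infty\le e^{-2m(1/2-R)^2},\qquad\gamma_2(B)\le e^{mn_0\epsilon_0}.$$
Both bounds pass to a pointwise limit as $\tau\to\infty$, which proves (2). Taking $m=\lceil\ln n/(4n_0\epsilon_0)\rceil$ in Proposition 3.3 proves (3). Conversely, (2) implies (1) by Proposition 3.3, and (3) clearly implies (1). ∎

## 4 Conditions That Can Be Monitored Forever

In this section, we turn these analytic criteria into descriptions of the protocols and of the data.

### 4.1 Memoization Is Universal

**Definition 4.1 (Bounded memoization scheme).** Such a scheme for $\mathcal C$ is a list of bits $b_j(x)\in\{0,1\}$. Each bit has a public opening time $t_j$ and depends only on $x_1,\dots,x_{t_j}$. Finitely many bits open at each time, and there are constants $S,d$ such that:

- every $x\in\mathcal C$ has at most $S$ bits equal to one;
- for each row $r=(t,v)$, we have $A(r,x)=\sum_{j:\,t_j\le t}m_{rj}b_j(x)$ on $\mathcal C$, with fixed integers satisfying $\sum_j|m_{rj}|\le d$.

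The associated protocol sanitizes each bit once, when it opens, by randomized response with parameter $\epsilon/(2S)$. The answer is reused whenever a later estimate needs it. A user whose prefix has left the condition treats all further bits as zero.

Any two trajectories then differ in at most $2S$ bits, so the protocol is $\epsilon$-LDP. Each debiased bit is bounded by $\coth(\epsilon/(4S))$, so the error is at most $d\coth(\epsilon/(4S))/\sqrt n$. For constant data, the bits $\mathbf 1[x_1=v]$ give $S=d=1$, and we recover the permanent randomized response of RAPPOR.

**Theorem 4.2 (Universality of memoization).** *For every condition $\mathcal C$ and every $\epsilon>0$, the following are equivalent.*

1. *$R_n(\mathcal C)=O(1/\sqrt n)$.*
2. *$\gamma(A)<\infty$.*
3. *$\mathcal C$ has a bounded memoization scheme.*

*If they fail, then $\sqrt n\,R_n(\mathcal C)\to\infty$.*

*Proof.* Theorem 3.5 gives (1)⇔(2) and the last assertion, and we have just shown (3)⇒(1). It remains to prove (2)⇒(3).

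The requirements of Definition 4.1 can be checked on finite prefixes. We may therefore replace $\mathcal C$ by a countable subset with the same prefixes. Apply Fact 2.2, with disjoint label sets for the $D$ terms, and let $\Lambda$ be their countable union. This gives
$$A(r,x)=\langle\mathbf w_r,\mathbf a_x\rangle,\qquad\mathbf w_r\in\{0,\pm1\}^\Lambda,\quad\mathbf a_x\in\{0,1\}^\Lambda,$$
where each vector has at most $D$ nonzero coordinates. This is not yet a scheme, because a coordinate of $\mathbf a_x$ may be needed before the user can know it. Gram–Schmidt need not preserve sparsity or integrality, so we construct new coordinates in three steps.

*Step 1: learning the trajectory with few updates.* Say that $\mathbf h\in\{0,1\}^\Lambda$ *errs* on row $r$ if $\langle\mathbf w_r,\mathbf h\rangle\ne A(r,x)$. Generate a set $T(x)$ from the zero vector by the following rule. If $\mathbf h\in T(x)$ has fewer than $D$ ones and first errs on row $r$, include every vector obtained by turning on one more coordinate of $\mathbf h$ in the support of $\mathbf w_r$. Then $|T(x)|\le N:=(D+1)^D$. Let $T_r(x)$ be the subset generated using only errors in rows $1,\dots,r$. It is determined by $A(1,x),\dots,A(r,x)$.

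Some member of $T_r(x)$ is correct on rows $1,\dots,r$. To see this, take a maximal $\mathbf h\in T_r(x)$ with $\mathbf h\le\mathbf a_x$. If it first erred on a row $r'\le r$, then $\mathbf a_x-\mathbf h$ would have a one in the support of $\mathbf w_{r'}$. Turning it on would contradict maximality.

Set $\mathbf h_0=0$. Keep $\mathbf h_r=\mathbf h_{r-1}$ if this vector is correct on row $r$. Otherwise, let $\mathbf h_r$ be the first member of $T_r(x)$, in a fixed enumeration, that is correct on rows $1,\dots,r$. A discarded vector never returns. So there are at most $N$ updates, and the final vector is correct on all rows. Each update $\mathbf h_r-\mathbf h_{r-1}$ has at most $2D$ nonzero entries, all $\pm1$, and is orthogonal to $\mathbf w_1,\dots,\mathbf w_{r-1}$.

*Step 2: splitting the updates into atoms.* For a nonzero $\mathbf g\in\{0,\pm1\}^\Lambda$ with at most $2D$ nonzero entries, let $\rho(\mathbf g)\le\infty$ be the first $r$ with $\langle\mathbf w_r,\mathbf g\rangle\ne0$. Call $\mathbf g$ an *atom* if $\rho(\mathbf g')<\rho(\mathbf g)$ for every restriction $\mathbf g'$ of $\mathbf g$ to a nonempty proper subset of its support. This adapts the minimality notion of Graver [19].

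If $\mathbf g$ is not an atom, some such $\mathbf g'$ has $\rho(\mathbf g')\ge\rho(\mathbf g)$, and then also $\rho(\mathbf g-\mathbf g')\ge\rho(\mathbf g)$. By induction, $\mathbf g$ is a sum of at most $2D$ atoms with disjoint supports, each with $\rho\ge\rho(\mathbf g)$. Fix one such decomposition for each $\mathbf g$.

We claim that each coordinate $\lambda$ lies in the support of at most $M:=2(2D)^{2D}$ atoms. Such an atom $\mathbf g$ can be rebuilt as follows. Start from its restriction $\mathbf g'$ to $\lambda$, for which there are two choices. While $\mathbf g'\ne\mathbf g$, the row $r=\rho(\mathbf g')$ is finite and
$$\langle\mathbf w_r,\mathbf g\rangle=0\ne\langle\mathbf w_r,\mathbf g'\rangle .$$
So $\mathbf g-\mathbf g'$ has a nonzero entry in the support of $\mathbf w_r$, which we add to $\mathbf g'$. Since $\mathbf g'$ determines $r$, there are at most $2D$ choices for this entry and its sign. There are fewer than $2D$ steps, which proves the claim.

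*Step 3: the bits.* Let $n_{\mathbf g}(x)\le N$ count the updates whose decomposition contains the atom $\mathbf g$. Such updates occur only at rows $r\le\rho(\mathbf g)$, so $n_{\mathbf g}(x)$ is known at the time of row $\rho(\mathbf g)$. When $\rho(\mathbf g)<\infty$, open at that time the bits $\mathbf 1[n_{\mathbf g}(x)\ge j]$ for $j\in[1..N]$. In total, at most $2DN$ bits equal one.

The final vector of Step 1 is $\sum_{\mathbf g}n_{\mathbf g}(x)\mathbf g$, so
$$A(r,x)=\sum_{\mathbf g}\langle\mathbf w_r,\mathbf g\rangle\sum_{j=1}^N\mathbf 1[n_{\mathbf g}(x)\ge j].$$
An atom with a nonzero coefficient has $\rho(\mathbf g)\le r$ and meets the support of $\mathbf w_r$. There are at most $DM$ such atoms, each with coefficient at most $D$ in absolute value. In particular, finitely many bits open at each time. This is a scheme with $S=2DN$ and $d=D^2MN$. ∎

### 4.2 Time-Invariant Conditions

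A condition is **time-invariant** if it consists of the restrictions to $t\ge1$ of a shift-invariant set $X\subseteq V^{\mathbb Z}$. Such a condition describes how users behave without referring to the moment at which monitoring starts.

Let $\mathrm{Per}(P,s)$ be the set of trajectories that differ in at most $s$ positions from some sequence of period $P$. Both the periodic sequence and the exceptions may depend on the user.

We first record two standard obstructions.

**Lemma 4.3 (Cubes and triangles).**

1. *If all $2^m$ binary patterns occur on some $m$ rows of $A_\tau$, then $\gamma(A_\tau)\ge\sqrt m/2$.*
2. *If $A_\tau$ contains the $m\times m$ matrix $\mathbf 1[j\ge l]$ and $\|A_\tau-B\|_\infty\le1/4$, then $\gamma_2(B)\ge c\ln m-1/2$ for an absolute $c>0$.*

*Proof.* (1) Choose uniform signs $\sigma_r$ and a column $x$ with $A(r,x)=(1+\sigma_r)/2$ on these rows. Eq. (2) gives
$$\frac m2=\mathbb E\sum_r\sigma_rA(r,x)\le\mathbb E\Big\|\sum_r\sigma_r\mathbf w_r\Big\|\le\gamma(A_\tau)\sqrt m .$$

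(2) By Hilbert's inequality, the matrix $H_{jl}=1/(j-l+\frac12)$ has operator norm at most $\pi$. On the submatrix, $B-\frac12$ has the sign of $H$ and absolute value at least $1/4$. Therefore
$$\tfrac14\sum_{j,l}|H_{jl}|\le\sum_{j,l}H_{jl}\big(B_{jl}-\tfrac12\big)\le\pi m\big(\gamma_2(B)+\tfrac12\big),$$
and the left side is $\Omega(m\ln m)$. ∎

**Proposition 4.4 (Periodic data with exceptions).** *The condition $\mathrm{Per}(P,s)$ satisfies $\frac12\sqrt{P+s}\le\gamma(A)\le2\sqrt{P+s}$, and it has a bounded memoization scheme with $d=3$.*

*Proof.* The first $P+s$ values are unconstrained, so Lemma 4.3 gives the lower bound. If $y$ is the periodic sequence close to $x$, then
$$\mathbf 1[x_t=v]=\mathbf 1[y_t=v]+\big(\mathbf 1[x_t=v\ne y_t]-\mathbf 1[y_t=v\ne x_t]\big).\tag{4}$$
Form one vector that lists the first term over one period and the bracket over all $(t,v)$. It has squared norm at most $P+2s$, and each row of $A$ adds two of its coordinates. This gives the upper bound.

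For the scheme, open the bits $\mathbf 1[x_t=v]$ up to time $(2s+1)P$. By then, majority in each residue class determines $y$. From then on, use the three indicators in Eq. (4), opening the first only once per residue and value. ∎

The converse rests on a spectral representation with a single measure for all trajectories. It is obtained by averaging over shifts, as in the theory of Toeplitz Schur multipliers [20].

**Lemma 4.5 (Common spectral measure).** *Let $\mathcal C$ be time-invariant, and suppose that $\|A-B\|_\infty\le\eta$ and $\gamma_2(B)\le\Gamma<\infty$. For each $v\in V$, there is a positive measure $\sigma$ on $\mathbb T$ of mass at most one with the following property. Every $x\in X$ has a function $g_x$ with $\|g_x\|_{L^2(\sigma)}\le\Gamma$ and*
$$\Big|\mathbf 1[x_t=v]-\int e^{it\theta}g_x\,d\sigma\Big|\le\eta\qquad\text{for all }t\in\mathbb Z .$$

*Proof.* Factor the rows $(t,v)$ of $B$ with $\|\mathbf w_t\|\le1$ and $\|\mathbf a_x\|\le\Gamma$, and complexify the space. Let $\sigma_\tau$ have density $\tau^{-1}\|\sum_{t=1}^\tau e^{-it\theta}\mathbf w_t\|^2$. Its mass is at most one, so a subsequence converges weakly to some $\sigma$.

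Fix $x\in X$ and a finitely supported $c:\mathbb Z\to\mathbb C$. For each $h$ that shifts the support of $c$ into $[1..\tau]$, the column of the shifted trajectory $(x_{t-h})_{t\ge1}$ gives
$$\Big|\sum_tc_t\mathbf 1[x_t=v]\Big|\le\eta\|c\|_1+\Gamma\,\Big\|\sum_tc_t\mathbf w_{t+h}\Big\| .$$
There are $\tau-O_c(1)$ such shifts. By Parseval's identity, the squares of the last norm sum over them to at most $\tau\int|\sum_tc_te^{it\theta}|^2d\sigma_\tau$. Choosing the best shift and passing to the limit yields
$$\Big|\sum_tc_t\mathbf 1[x_t=v]\Big|\le\eta\|c\|_1+\Gamma\,\Big\|\sum_tc_te^{it\theta}\Big\|_{L^2(\sigma)} .$$
Splitting this functional of $c$ proves the lemma. ∎

**Theorem 4.6 (Periodicity is necessary).** *Let $\mathcal C$ be time-invariant.*

1. *If $\mathcal C$ is monitorable, then there are an integer $P$ and a function $\omega(N)\to0$ with the following property. Every $x\in\mathcal C$ has a $P$-periodic sequence from which it differs at no more than $\omega(N)N$ of any $N$ consecutive times.*
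2. *$R_n(\mathcal C)=O(1/\sqrt n)$ if and only if $\mathcal C\subseteq\mathrm{Per}(P,s)$ for some $P$ and $s$.*

*Proof.* (1) We adapt the classical argument behind Helson's theorem so that it tolerates approximation and is uniform in $x$. Fix $v$. By Theorem 3.7, Lemma 4.5 applies with $\eta=1/8$ and some finite $\Gamma$.

Choose a finite set $\Theta$ of point masses of $\sigma$ such that the other point masses total at most $(8\Gamma)^{-2}$. By Cauchy–Schwarz, these others contribute at most $1/8$ to the integral. Writing $\sigma_c$ for the continuous part of $\sigma$, we obtain
$$\big|\mathbf 1[x_t=v]-p_x(t)-q_x(t)\big|\le\tfrac14,\tag{5}$$
where $p_x(t)=\int_\Theta e^{it\theta}g_x\,d\sigma$ and $q_x(t)=\int e^{it\theta}g_x\,d\sigma_c$.

*The continuous part is small on average.* Let $K_N(\theta)=|N^{-1}\sum_{t=1}^Ne^{it\theta}|$. For any window $I$ of $N$ consecutive integers, expanding the square and applying Cauchy–Schwarz gives
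$$\frac1N\sum_{t\in I}|q_x(t)|^2\le\Gamma^2\Big(\iint K_N(\theta-\theta')^2\,d\sigma_c(\theta)\,d\sigma_c(\theta')\Big)^{1/2}=:\omega_v(N).\tag{6}$$
The integrand is at most one and tends to zero off the diagonal, which is a null set. Hence $\omega_v(N)\to0$, and this function depends on neither $x$ nor $I$.

*The discrete part rounds to a periodic sequence.* Let $G$ be the closure of the points $\pi(t)=(t\theta)_{\theta\in\Theta}$, $t\in\mathbb Z$, in $\mathbb T^\Theta$. It is a closed subgroup of a torus, so its identity component has a finite index $P_v$. We can write $p_x(t)=F_x(\pi(t))$ with $F_x$ continuous on $G$.

We claim that $F_x$ is everywhere within $1/4$ of $\{0,1\}$. Otherwise, its distance exceeds $1/4+\delta$ on a nonempty open set $U$, for some $\delta>0$. Finitely many translates of $U$ by points $\pi(t)$ cover $G$, so the times with $\pi(t)\in U$ have bounded gaps. At these times Eq. (5) forces $|q_x(t)|>\delta$, which contradicts Eq. (6).

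Rounding $F_x$ to $\{0,1\}$ therefore gives a continuous function, which is constant on each component of $G$. So the rounded sequence $y^v_t$ has period $P_v$. If $y_t^v\ne\mathbf 1[x_t=v]$, then $|q_x(t)|\ge1/2$ by Eq. (5). By Eq. (6), this happens at most $4\omega_v(N)N$ times in any window.

Put $P=\prod_vP_v$ and $\omega=4\sum_v\omega_v$. Outside a set of density zero, $(y^v_t)_{v\in V}$ is the one-hot encoding of $x_t$. By periodicity it is one-hot for every $t$, so it defines the required sequence $y\in V^{\mathbb Z}$.

(2) Sufficiency is Proposition 4.4. For necessity, Theorem 3.5 gives $\Gamma=\gamma_2(A)<\infty$. Fix $x\in X$, and take $P$ and $y$ from the proof of (1). By Lemma 4.5 with $\eta=0$, each sequence $\mathbf 1[x_t=v]$ is the transform of a measure of norm at most $\Gamma$. By the discrete Parseval identity, each $\mathbf 1[y_t=v]$ is the transform of a measure of norm at most $\sqrt P$.

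The set $E=\{t\in\mathbb Z:x_t\ne y_t\}$ has indicator
$$1-\sum_v\mathbf 1[x_t=v]\,\mathbf 1[y_t=v].$$
Products of transforms correspond to convolutions, so this is the transform of a measure of norm at most $1+k\Gamma\sqrt P$. Since $E$ has density zero, the first part of Fact 2.3 shows that it is finite. The second part then gives $|E|\le\exp(C(1+k\Gamma\sqrt P))$, independently of $x$. ∎

### 4.3 Finite-State Conditions

A condition is **finite-state** if it consists of the label sequences of the infinite paths, from designated initial states, in a finite directed graph with edge labels in $V$. Examples include a bounded number of changes, a bounded step size, and the possible outputs of a finite hidden Markov model. By Theorem 3.5, the next result gives the optimal dependence on $\tau$ for large populations.

**Theorem 4.7 (Trichotomy).** *A finite-state condition satisfies exactly one of the following as $\tau\to\infty$, with constants depending on the condition.*

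1. *$\mathcal C\subseteq\mathrm{Per}(P,s)$ for some $P,s$, and $\gamma(A_\tau)=\Theta(1)$.*
2. *$\gamma(A_\tau)=\Theta(\log\tau)$, and $\mathcal C$ is not monitorable.*
3. *$\gamma(A_\tau)=\Theta(\sqrt\tau)$, and $\mathcal C$ is not monitorable.*

*Proof.* By the subset construction, we may assume that the graph is deterministic, with one initial state. We may also assume that its $q$ states are all reachable and have outgoing edges.

Suppose that some state has two outgoing edges within its strongly connected component. They extend to closed walks with labels $a,b$ that start with different letters. Taking powers, we may assume $|a|=|b|$. If the word $p$ leads to this state, then all words in $p\{a,b\}^m$ are prefixes. Hence all patterns occur on $\Omega(\tau)$ rows of $A_\tau$. Conversely, $\gamma(A_\tau)\le\sqrt\tau$ because each column has $\tau$ ones. Both parts of Lemma 4.3 apply, and with Theorem 3.7 they give case 3.

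Otherwise, each component is a cycle or a single state without a loop. Let $P$ be a common multiple of the cycle lengths. For a prefix $p$ that ends on a cycle, let $y(p)$ be the $P$-periodic sequence that agrees, after time $|p|$, with the labels read by staying on this cycle.

Suppose that $y(p)=y(pw)$ whenever both are defined. Then a trajectory deviates from its periodic sequence only when it changes component, which happens fewer than $q$ times. This is case 1.

It remains to treat the case in which $y=y(p)$ differs from $y'=y(pw)$ for some $p,w$. Let $a,b$ be the words of length $P$ read around the two cycles. Choose $t_0>|pw|$ with $y_{t_0}\ne y'_{t_0}$, and a multiple $L\ge t_0$ of $P$. At time $t_0+jL$, the trajectory $p\,a^{lL/P}\,w\,b^\infty$ takes the value $y'_{t_0}$ if $j\ge l$, and $y_{t_0}$ if $j<l$. Thus $A_\tau$ contains a triangular matrix of size $\Omega(\tau)$. Lemma 4.3 and Theorem 3.7 show that $\gamma(A_\tau)=\Omega(\log\tau)$ and that $\mathcal C$ is not monitorable.

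For the matching upper bound, note that each trajectory consists of at most $2q$ stretches of $P$-periodic sequences. Cut these stretches, within $[1..\tau]$, into $O(q\log\tau)$ dyadic intervals. Let $\mathbf a_x$ indicate the triples $(I,\,t\bmod P,\,x_t)$ with $I$ one of these intervals and $t\in I$. Let $\mathbf w_{(t,v)}$ indicate the triples $(I,\,t\bmod P,\,v)$ with $I\subseteq[1..\tau]$ dyadic and $t\in I$. Their inner product is $\mathbf 1[x_t=v]$, and their squared norms are $O(qP\log\tau)$ and $O(\log\tau)$. This gives case 2. ∎

### 4.4 The Direction of Time

Between the two parts of Theorem 4.6 lie conditions with sparse but unboundedly many exceptions. Let $V=\{0,1\}$ and $\mathcal L=\{1,4,16,\dots\}$. For a private $h\in\mathbb Z$, consider
$$\text{back-off: }\ x^h_t=\mathbf 1[t-h\in\mathcal L],\qquad\text{countdown: }\ x^h_t=\mathbf 1[h-t\in\mathcal L].$$
Letting $h$ vary gives two time-invariant conditions. For every $\tau$, the prefixes of one are the reversals of the prefixes of the other. They are therefore equivalent if users may wait until time $\tau$ to report.

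**Theorem 4.8 (Time reversal).** *Back-off is not monitorable. Countdown satisfies $R_n(\mathcal C)=O(\log n/\sqrt n)$ for every $\epsilon$, but $\sqrt n\,R_n(\mathcal C)\to\infty$.*

*Proof.* We write $B(t,h)$ for $B((t,1),x^h)$.

*Back-off.* Suppose that it is monitorable. By Theorem 3.7, some causal $B$ has $\|A-B\|_\infty\le1/4$ and $\Gamma=\gamma_2(B)<\infty$. For $t,h\in[1..\tau]$, put $\Delta(t,h)=B(t,h)-B(t,\tau)$, so that $\gamma_2(\Delta)\le2\Gamma$.

The trajectory $x^h$ is zero up to time $h$, so causality gives $\Delta(t,h)=0$ for $t\le h$. Also, $\Delta(t,h)\ge1/2$ when $t-h\in\mathcal L$. Hence
$$F(\theta)=\frac1\tau\sum_{t,h}\Delta(t,h)e^{i(t-h)\theta}$$
has only positive frequencies, and its coefficient at each $4^j\le\tau/2$ is at least $1/4$. Factoring $\Delta$ and applying Cauchy–Schwarz and Parseval gives $\|F\|_{L^1}\le2\Gamma$. For large $\tau$, this contradicts Fact 2.4.

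*Countdown.* We first approximate the indicator of $\mathcal L$ by the method of Drury and Méla [21]. Fix an integer $M\ge1$. Bernstein's inequality gives $|p'(0)|\le2M\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $M$. By Hahn–Banach, some signed measure $\lambda$ on $[-\frac12,\frac12]$ of norm at most $2M$ represents $p\mapsto p'(0)$ on these polynomials. Thus $\int\rho\,d\lambda=1$, and $|\int\rho^m\,d\lambda|\le M2^{-M}$ for all $m\ne1$.

For $J\ge2$, define
$$F_J(\theta)=\iint e^{-i\phi}\prod_{j=0}^J\big(1+2\rho\cos(4^j\theta+\phi)\big)\,d\phi\,d\lambda(\rho),$$
with $\phi$ uniform on $\mathbb T$. The sums $\sum_j\delta_j4^j$ with $\delta_j\in\{0,\pm1\}$ are distinct. So the product, which is nonnegative, has mean one in $\theta$, and $\|F_J\|_{L^1}\le2M$.

The coefficient of $F_J$ at $\sum_j\delta_j4^j$ is $\int\rho^{\sum_j|\delta_j|}d\lambda$ if $\sum_j\delta_j=1$, and all other coefficients vanish. Hence its coefficients $\kappa_J(m)$ equal $1$ at $m=1,4,\dots,4^J$, and are at most $M2^{-M}$ in absolute value elsewhere. Let $\chi_J$ be the trapezoid equal to $1$ for $|m|\le4^{J-2}$ and to $0$ for $|m|\ge2\cdot4^{J-2}$. It is the transform of a de la Vallée Poussin kernel, of norm at most $3$.

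Now set $B=B'+B''$. Let $B'(t,h)$ indicate that $t$ is the time of the first or second one in $x^h$. This matrix is causal and has $\gamma_2(B')\le\sqrt2$. If $4^J<h\le4^{J+1}$ with $J\ge2$, let
$$B''(t,h)=\kappa_J(h-t)\,\chi_J(h-t),$$
and let $B''(t,h)=0$ for $h\le16$. We check three properties.

- *Approximation.* For $h\le16$ there are at most two ones. For larger $h$, the first two occur at times $h-4^J$ and $h-4^{J-1}$, where $B''$ vanishes, and $B''$ equals one at the others. So $B$ is within $M2^{-M}$ of $x_t^h$.
- *Causality.* The matrix $B''$ vanishes until after the second one. The gap between the first two ones determines $J$, and then $h$.
- *Norm.* The columns with a given $J$ form a block with $\gamma_2\le6M$, supported on the rows $4^J/2<t<8\cdot4^J$. Blocks whose indices have the same parity use disjoint rows and columns. So $\gamma_2(B'')\le12M$.

Use $1-B$ for the rows with $v=0$, which does not change $\gamma(B)$. Proposition 3.3 with $M=\lceil\log_2n\rceil$ gives error $O(\log n/\sqrt n)$.

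Finally, countdown trajectories are eventually zero and have unboundedly many ones, so no $\mathrm{Per}(P,s)$ contains them all. Theorems 4.6 and 3.5 give $\sqrt n\,R_n(\mathcal C)\to\infty$. ∎

## 5 Theoretical Comparison

Table 1 applies our results to concrete conditions. For fixed $\tau$, $\epsilon\le1$ and large $n$, the optimal error is the middle column divided by $\epsilon\sqrt n$, up to a constant factor.

| Condition on each user | $\gamma(A_\tau)$ for large $\tau$ | Error $R_n(\mathcal C)$ forever |
|---|---|---|
| Constant value | $\Theta(1)$ | $\Theta(1/(\epsilon\sqrt n))$ |
| Period $P$, at most $s$ exceptions | $\Theta(\sqrt{P+s})$ | $\Theta(\sqrt{P+s}/(\epsilon\sqrt n))$ |
| Exponential countdown | unbounded | $O(\log n/(\epsilon\sqrt n))$ |
| Exponential back-off | same as countdown | $1/2$ |
| At most $c$ changes, fixed $c\ge1$ | $\Theta(\log\tau)$ | $1/2$ |
| At most two distinct values | $\Theta(\sqrt\tau)$ | $1/2$ |
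| Counter moving by at most one per step | $\Theta(\sqrt\tau)$ | $1/2$ |

*Table 1: Conditions under standard $\epsilon$-LDP. An error of $1/2$ means that, in the worst case, no number of users does better than ignoring the data.*

The table shows that counting changes is not the right criterion for indefinite monitoring. A periodic user may change value at every step and still be monitored forever. In contrast, a single permanent change at an unknown time already rules this out.

Our upper bounds are consistent with the impossibility theorem of [5], which assumes that reports stay informative after every history. The reports of LoRR become uniformly random once a user leaves the condition. Our lower bounds show that a relaxation such as the one in [5] is needed even for users who take only two values.

**Discussion.** We measure the mean squared error at each time, and do not bound the maximum deviation over all times. We treat pure LDP and conditions on individual trajectories, so assumptions on the population distribution, as in [22], are outside our scope. The constants in the necessity parts of Theorems 4.2 and 4.6 are large, and we do not claim that the factorization used by LoRR can be computed efficiently for every condition.

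## 6 Related Work

Memoization was introduced in RAPPOR [3] and developed in [4, 5]. Naor and Vexler [23] studied everlasting privacy and tracking for repeated reports. Erlingsson et al. [6] and Ohrimenko, Wirth and Wu [7] treated a bounded number of changes, and Zhou et al. [8] proved a lower bound for this case that grows with $\tau$. These works analyze particular assumptions on the data, whereas we classify the assumptions.

The closest randomizer to Algorithm 1 is FutureRand [7], which correlates noise online for sparse streams with entries in $\{0,\pm1\}$. Offline randomizers for the Euclidean ball go back to [2]. Algorithm 1 handles every real stream of bounded Euclidean norm, and its only random state is one complex number.

The closest general characterization is due to Edmonds, Nikolov and Ullman [9]. They showed that an approximate $\gamma_2$ norm governs offline linear queries under non-interactive LDP, up to logarithmic losses, and derived a lower bound for thresholds. Section 3 builds on their factorization viewpoint. By Theorem 4.8, no quantity of the matrices $A_\tau$ that ignores the order of the rows can decide monitorability. Nikolov, Tang and Ullman [24] study a different online problem in the central model, in which the data is fixed and the queries are unknown in advance. The use of Eq. (1) against interactive protocols follows [10, 25].

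Fact 2.2 answered a question of Katavolos and Paulsen [12]. It decomposes a matrix without regard to when its entries become known. The conversion of this decomposition into a causal one is specific to Theorem 4.2.

## 7 Conclusion and Perspectives

We determined which evolving data can be monitored forever under standard LDP, answering the question raised in [5]. The usual $O(1/\sqrt n)$ error is attainable exactly when bounded memoization attains it. For time-invariant conditions, this means periodic data with boundedly many exceptions.

At slower rates, Theorem 3.7 gives an exact analytic criterion, but we have a combinatorial description only for finite-state conditions. It would be interesting to find one in general, and to decide whether any optimal rate lies strictly between $1/\sqrt n$ and $\log n/\sqrt n$. The same classification problem can also be posed in the shuffle model.

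## References

[1] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.

[2] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.

[3] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS 2014.

[4] B. Ding, J. Kulkarni, S. Yekhanin. Collecting telemetry data privately. NeurIPS 2017.

[5] H. H. Arcolezi, C. Pinzón, C. Palamidessi, S. Gambs. Frequency estimation of evolving data under local differential privacy. EDBT 2023. arXiv:2210.00262.

[6] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. SODA 2019. arXiv:1811.12469.

[7] O. Ohrimenko, A. Wirth, H. Wu. Randomize the future. PODS 2022. arXiv:2112.12279.

[8] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, E. Shi. Locally differentially private sparse vector aggregation. IEEE S&P 2022.

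[9] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020. arXiv:1911.08339.

[10] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016. arXiv:1506.07216.

[11] Beke, Goh, Hatami, Jaffe, Naylor. A characterization of idempotent Schur multipliers. Preprint, 2026. We use the statement as quoted in R. H. Levene, A half-line of Schur idempotent norms, arXiv:2611.08419, Section 1.

[12] L. Livshits. A note on 0-1 Schur multipliers. Linear Algebra Appl. 222, 1995. A. Katavolos, V. Paulsen. On the ranges of bimodule projections. Canad. Math. Bull. 48, 2005.

[13] H. Helson. Note on harmonic functions. Proc. AMS 4, 1953.

[14] S. Konyagin. On a problem of Littlewood. Izv. Akad. Nauk SSSR 45, 1981. O. McGehee, L. Pigno, B. Smith. Hardy's inequality and the $L^1$ norm of exponential sums. Ann. of Math. 113, 1981.

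[15] R. Paley. On the lacunary coefficients of power series. Ann. of Math. 34, 1933.

[16] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.

[17] R. Salem, A. Zygmund. On lacunary trigonometric series. PNAS 33, 1947.

[18] D. Donoho, R. Liu. Geometrizing rates of convergence, II and III. Ann. Statist. 19, 1991.

[19] J. Graver. On the foundations of linear and integer linear programming I. Math. Programming 9, 1975.

[20] G. Bennett. Schur multipliers. Duke Math. J. 44, 1977.

[21] S. Drury. Sur les ensembles de Sidon. C. R. Acad. Sci. Paris 271, 1970. J.-F. Méla. Mesures $\varepsilon$-idempotentes de norme bornée. Studia Math. 72, 1982.

[22] M. Joseph, A. Roth, J. Ullman, B. Waggoner. Local differential privacy for evolving data. NeurIPS 2018. arXiv:1802.07128.

[23] M. Naor, N. Vexler. Can two walk together: Privacy enhancing methods and preventing tracking of users. FORC 2020.

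[24] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.

[25] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.
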